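# Characterization of the value function of final state constrained control problems beyond BV trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Briani and Zidani characterized the value function of a Mayer problem with lower semicontinuous cost, for dynamics containing a given Radon measure, through $L^1$-bilateral viscosity solutions. We replace the measure by the derivative of a bounded Borel function $B$. For commuting vector fields of class $C_b^{1,\theta}$, $0<\theta<1$, we find a condition on $B$ which is necessary and sufficient for the characterization to hold for all such fields, all bounded Lipschitz drifts and all bounded lower semicontinuous costs, in every dimension. The resulting threshold is $\theta=1-1/p$ for the class of drivers of finite $p$-variation, and $\theta=1/2$ for Brownian paths, endpoints included. For non-commuting fields we prove the characterization when the driver is a weak geometric $p$-rough path and the fields are $\mathrm{Lip}^\gamma$ with $\gamma>p$.

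**Keywords:** Optimal control, impulsive systems, unbounded variation, Hamilton-Jacobi equations, bilateral viscosity solutions.

**AMS Classification:** 49L25, 35F21, 34A37, 60L20

## 1 Introduction

This paper studies how irregular the forcing term of a control system can be if the value function of a target problem is still to be determined by its Hamilton-Jacobi-Bellman (HJB) equation. Forcing by a measure describes prescribed jumps of the state. Forcing of unbounded variation appears when one optimizes along a given realization of a noise, as in pathwise stochastic control [12, 23].

We consider the system
$$dY(t)=\mathcal F(t,Y(t),\alpha(t))\,dt+\sum_{i=1}^M g_i(Y(t))\,dB^i(t),\qquad Y(\tau)=X\in\mathbb R^N. \tag{1}$$
The control $\alpha$ takes values in a compact set $A$, the drift $\mathcal F$ is bounded, measurable in time and Lipschitz in the state, and the driver $B:[0,T]\to\mathbb R^M$ is given. The value function is
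$$v(X,\tau):=\inf\{\varphi(Y(T)):\ (Y,\alpha)\text{ satisfies (1)}\}. \tag{2}$$
The cost $\varphi$ is bounded and only lower semicontinuous (lsc), so that it can encode a closed target. The formal HJB equation is
$$-du+\max_{a\in A}\{-Du\cdot\mathcal F(t,x,a)\}\,dt-\sum_{i=1}^M Du\cdot g_i(x)\,dB^i=0,\qquad u(\cdot,T)=\varphi. \tag{3}$$

When $B$ has bounded variation, Briani and Zidani [7] remove the measure $dB$ by the graph completion of [10]. Their main result, [7, Theorem 3.2], identifies the lsc envelope of the resulting value function with the unique $L^1$-bilateral viscosity solution of an equation with a time-measurable Hamiltonian. This notion combines those of Ishii [21] and of Barron-Jensen and Frankowska [2, 16]. Other characterizations under discontinuous time dependence are given in [17, 4, 3], pointwise state constraints are treated in [15], and junctions in [6].

There are two established ways to go beyond bounded variation.

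If the $g_i$ commute, which is automatic for $M=1$, their flow eliminates $dB$. This is the method of Doss and Sussmann [13, 26], developed for discontinuous inputs in [5, 1]. It costs one derivative: the new dynamics is Lipschitz, as [7] requires, when the $g_i$ are $C^{1,1}$.

For general fields one uses rough paths. A driver of finite $p$-variation then calls for fields of class $\mathrm{Lip}^\gamma$ with $\gamma>p$, and uniqueness of trajectories can fail for $\gamma<p$; see [19, 11], and [18] for Besov drivers. Diehl, Friz and Gassiat [12] treat (3) for $p<3$, $\gamma>p$ and uniformly continuous $\varphi$. They define a solution as the limit of solutions with smooth drivers, so uniqueness is part of their definition. The local definition by change of variables had been used with $\mathrm{Lip}^{\gamma+2}$ fields; see [8] and [12, Remark 2].

Our main result, Theorem 3.2, settles the commuting case between the two known situations, namely Lipschitz fields with BV drivers and $C^{1,1}$ fields with bounded drivers. For each $\theta\in(0,1)$ it determines exactly the bounded Borel drivers for which the characterization holds for all data with commuting $C_b^{1,\theta}$ fields. The criterion, (HB$_\theta$) below, involves only the mean oscillations of $B$. Theorem 3.2 of [7] is the case $B=0$.

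For instance, if $B$ has finite $p$-variation, with jumps allowed, then $2-1/p$ derivatives of the commuting fields suffice. This number cannot be lowered for that class of drivers, and it is smaller than both $2$ and $p$ for every $p\in(1,\infty)$. For a scalar Brownian path the exact number is $3/2$. The coefficients in our counterexamples depend on the path. For coefficients fixed before the noise is drawn, uniqueness of trajectories is a different question, for which see [24].

Without commutativity we obtain a sufficient condition only. Theorem 3.3 gives the characterization for lsc costs, every $p\ge1$ and every $\gamma>p$, with the local definition of solution.

Section 2 defines the trajectories and proves the estimate on which uniqueness rests. Section 3 contains the characterization, the proof that (HB$_\theta$) is necessary, and examples. The properties of bilateral solutions used there are proved in Section 4.

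**Notations.** We write $[\cdot]_\theta$ for the $\theta$-Hölder seminorm and $\|\cdot\|_\theta:=\|\cdot\|_\infty+[\cdot]_\theta$. A $C^1$ map $g$ belongs to $C_b^{1,\theta}$ if $\|g\|_\infty+\|Dg\|_\theta<\infty$. For an interval $J$ of length $|J|>0$ we set
$$B_J:=\frac1{|J|}\int_JB\,dt,\qquad \operatorname{osc}(J):=\frac1{|J|}\int_J|B-B_J|\,dt .$$
The dyadic subintervals of generation $j\ge0$ of a compact interval $I$ are the $2^j$ closed intervals obtained by $j$ successive bisections. Those of length at least $r$ form the family $\mathcal D_r(I)$, which is empty if $|I|<r$. The constant $C$ may change from line to line.

## 2 The optimal control problem with trajectories of unbounded variation

### 2.1 The state equation

Let $A$ be a nonempty compact subset of a Euclidean space. Controls are measurable maps $[0,T]\to A$. The driver $B$ is an everywhere defined Borel function with $R:=\sup|B|<\infty$. For $0<\theta<1$ put
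$$S_r(I):=\sum_{J\in\mathcal D_r(I)}|J|^\theta\operatorname{osc}(J).$$
We use the following assumptions.

- **(HF)** $\mathcal F:[0,T]\times\mathbb R^N\times A\to\mathbb R^N$ is bounded, measurable in $t$, continuous in $(x,a)$, and Lipschitz in $x$ uniformly in $(t,a)$.
- **(Hg$_\theta$)** $g_i\in C_b^{1,\theta}(\mathbb R^N;\mathbb R^N)$ and $[g_i,g_j]=0$ for all $i,j$.
- **(HB$_\theta$)** For every strictly increasing sequence $(t_k)_{k\ge k_0}$ in $[0,T]$,
$$\liminf_{k\to\infty}S_{2^{-k}}([t_k,t_{k+1}])=0 .$$

As the proofs will show, $S_r(I)$ measures the relative change that $B$ can produce during $I$ in a distance of order $r$ between two trajectories. Condition (HB$_\theta$) prevents this distance from being halved infinitely many times in succession.

Under (Hg$_\theta$), let $E_\beta$ be the time-one map of $\sum_i\beta_ig_i$, for $\beta\in\mathbb R^M$. The flows commute, so $E_{\beta+\beta'}=E_\beta\circ E_{\beta'}$. For $|\beta|,|\beta'|\le 2R$ we have
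$$\|DE_\beta\|_\theta+\|(DE_\beta)^{-1}\|_\theta\le C,\qquad \|DE_\beta-DE_{\beta'}\|_\theta\le C|\beta-\beta'|. \tag{4}$$
The first bound follows from the variational equation and Gronwall's lemma. The second follows from the first and from $\partial_{\beta_i}DE_\beta=Dg_i(E_\beta)DE_\beta$. We set $\Phi_t:=E_{B(t)}$.

For non-commuting fields we assume instead:

- **(Hr)** $B$ is the first level of a given continuous weak geometric $p$-rough path $\mathbf B$, $p\ge1$, and $g_i\in\mathrm{Lip}^\gamma$ for some $\gamma>p$, in the sense of [19].

In this case $\Phi_t$ is the flow from time $0$ to time $t$ of $dy=g(y)\,d\mathbf B$. We use three facts from [19, Chapter 8, Sections 9.4 and 11.2].

- **(R1)** There are Lipschitz paths $B^n$ whose lifts converge uniformly to $\mathbf B$ with bounded $p$-variation.
- **(R2)** The flow consists of $C^1$ diffeomorphisms. Their Jacobian matrices and the inverses of these are bounded in terms of $p$, $\gamma$, the $\mathrm{Lip}^\gamma$ norm of the fields and the $p$-variation of the driver. For the flows $\Phi^n$ driven by $B^n$, we have $(\Phi^n_t(z),D\Phi^n_t(z))\to(\Phi_t(z),D\Phi_t(z))$ locally uniformly in $(t,z)$.
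- **(R3)** If the paths $h^n$ are equi-Lipschitz, the lifts of $(B^n,h^n)$ have bounded $p$-variation.

In both settings we consider the equation
$$\dot Z(t)=f(t,Z(t),\alpha(t)),\qquad f(t,z,a):=D\Phi_t(z)^{-1}\mathcal F(t,\Phi_t(z),a). \tag{5}$$

**Definition 2.1.** A function $Y:[\tau,T]\to\mathbb R^N$ is a solution of (1) if $Y(\tau)=X$ and $Z(t):=\Phi_t^{-1}(Y(t))$ is an absolutely continuous solution of (5).

**Remark 1.** In the commuting case this is the notion of [13, 26, 5]. For Lipschitz $B$ it gives the Carathéodory solutions. For left continuous $B$ of bounded variation it gives the graph completion solutions. Indeed, if $(\phi^0,\phi)$ is a graph completion of $B$, the chain rule shows that $E_{\phi(s)}(Z(\phi^0(s)))$ solves the reparametrized equation.

By (4) or (R2), the function $f$ has the following property.

- **(Hf)** $|f|\le K$ for some $K>0$, $f$ is measurable in $t$ and continuous in $(z,a)$, and the maps $f(t,\cdot,a)$ are equicontinuous on bounded sets.

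Thus (5) has solutions on $[0,T]$ through every point. In general $f$ is not Lipschitz in $z$.

A *relaxed control* is a measurable family $\alpha=(\lambda_j,a_j)_{j=0}^N$ with $a_j(t)\in A$, $\lambda_j(t)\ge0$ and $\sum_j\lambda_j=1$. We write $f(t,z,\alpha(t)):=\sum_j\lambda_j(t)f(t,z,a_j(t))$, and similarly for $\mathcal F$. The property we need is backward uniqueness:

- **(BU)** Two solutions of (5) with the same relaxed control which agree at a time $t_*$ agree at all earlier times.

**Theorem 2.2.** *Assume (HF). If (Hg$_\theta$) and (HB$_\theta$) hold for some $\theta\in(0,1)$, or if (Hr) holds, then (BU) holds.*

The commuting case rests on the next lemma. Its dyadic scheme is a finite form of the multiplicative sewing argument of [14], stopped at the scale of the distance between the two trajectories.

**Lemma 2.3.** *Assume (HF) and (Hg$_\theta$). There are $C,r_0>0$ with the following property. Let $Z,Z'$ solve (5) on $I=[s,t]$ with the same relaxed control, and let $\delta:=Z'-Z$ satisfy $|\delta|\le r$ on $I$, where $0<r\le r_0$. Then*
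$$|\delta(t)-\delta(s)|\le Cr\big(|I|^\theta+S_r(I)\big). \tag{6}$$

**Proof.** By (4), $f$ is $\theta$-Hölder in $z$, so $|\dot\delta|\le Cr^\theta$. If $|I|<r$, then $|I|r^\theta\le r|I|^\theta$ and (6) follows. Assume now $|I|\ge r$.

*Step 1. Frozen driver.* For $|\beta|\le R$ and $\sigma\in I$ put
$$Q_\beta(\sigma):=\int_0^1DE_\beta\big(Z(\sigma)+\nu\delta(\sigma)\big)\,d\nu,\qquad\text{so that}\quad Q_\beta\delta=E_\beta(Z')-E_\beta(Z).$$
We have $|Q_\beta-DE_\beta(Z)|\le Cr^\theta$. Hence, for $r_0$ small, the matrices $Q_\beta$ have uniformly bounded inverses. For $J=[\sigma,\sigma']\subset I$ set
$$\Pi_\beta(J):=Q_\beta(\sigma')^{-1}Q_\beta(\sigma)=\mathrm{Id}+Q_\beta(\sigma')^{-1}\big(Q_\beta(\sigma)-Q_\beta(\sigma')\big).$$
Since $Z$ and $Z'$ are $K$-Lipschitz, (4) gives
$$|\Pi_\beta(J)-\mathrm{Id}|\le C|J|^\theta,\qquad |\Pi_\beta(J)-\Pi_{\beta'}(J)|\le C|\beta-\beta'|\,|J|^\theta. \tag{7}$$
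Define
$$\Pi(J):=\Pi_{B_J}(J),\qquad \mathcal R(J):=\delta(\sigma')-\Pi(J)\delta(\sigma).$$

*Step 2. The last generation.* Let $r\le|J|<2r$ and $\beta=B_J$. Put $Y(\sigma)=\Phi_\sigma(Z(\sigma))$. The group property gives, almost everywhere,
$$\frac d{d\sigma}E_\beta(Z(\sigma))=DE_{\beta-B(\sigma)}(Y(\sigma))\,\mathcal F(\sigma,Y(\sigma),\alpha(\sigma)).$$
The same identity holds for $Z'$ and $Y'$, and $|Y'-Y|\le Cr$. Since $DE_0=\mathrm{Id}$, (4) yields $[DE_{\beta-B(\sigma)}]_\theta\le C|\beta-B(\sigma)|$. Therefore
$$\Big|\frac d{d\sigma}(Q_\beta\delta)\Big|\le C\big(r^\theta|B(\sigma)-B_J|+r\big).$$
The increment of $Q_\beta\delta$ over $J$ equals $Q_\beta(\sigma')\mathcal R(J)$. It follows that
$$|\mathcal R(J)|\le C|J|\big(r^\theta\operatorname{osc}(J)+r\big)\le Cr\big(|J|^\theta\operatorname{osc}(J)+|J|\big). \tag{8}$$

*Step 3. Summation.* Let $J_1,J_2$ be the left and right halves of $J=[\sigma,\sigma']$. For each $\beta$ we have $\Pi_\beta(J)=\Pi_\beta(J_2)\Pi_\beta(J_1)$. Moreover $|B_{J_i}-B_J|\le2\operatorname{osc}(J)$. By (7),
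$$|\Pi(J_2)\Pi(J_1)-\Pi(J)|\le C|J|^\theta\operatorname{osc}(J).$$
We insert this in the identity
$$\mathcal R(J)=\mathcal R(J_2)+\Pi(J_2)\mathcal R(J_1)+\big(\Pi(J_2)\Pi(J_1)-\Pi(J)\big)\delta(\sigma).$$
If $\rho_j$ is the sum of $|\mathcal R(J)|$ over generation $j$, we obtain
$$\rho_j\le(1+C2^{-j\theta})\rho_{j+1}+Cr\sum_{J\text{ of generation }j}|J|^\theta\operatorname{osc}(J).$$
The product $\prod_j(1+C2^{-j\theta})$ converges. Iterating down to the last generation of $\mathcal D_r(I)$ and using (8), we get $|\mathcal R(I)|\le Cr(S_r(I)+|I|)$. Together with the first bound in (7), this proves (6). $\square$

**Proof of Theorem 2.2.** Let $Z,Z'$ have the same relaxed control, with $Z(t_*)=Z'(t_*)$.

*Commuting case.* Suppose that $\delta=Z'-Z$ does not vanish at some $\tau<t_*$. For large $k$, let $t_k$ be the last time in $[\tau,t_*]$ at which $|\delta|=2^{-k}$. The sequence $(t_k)$ is strictly increasing, and $|\delta|\le2^{-k}$ on $I_k=[t_k,t_{k+1}]$. Lemma 2.3 gives
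$$\tfrac12\le C\big(|I_k|^\theta+S_{2^{-k}}(I_k)\big).$$
Since $|I_k|\to0$, this contradicts (HB$_\theta$).

*Rough case.* The curve $Y^n(t):=\Phi^n_t(Z(t))$ solves
$$\dot y=\sum_ig_i(y)\dot B^{n,i}+\dot h^n,\qquad \dot h^n(t):=D\Phi^n_t(Z(t))\dot Z(t).$$
By (R2), the $\dot h^n$ are uniformly bounded and converge a.e. to $\mathcal F(t,Y,\alpha)$, where $Y=\Phi_t(Z)$. Define $Y'^n$, $h'^n$ and $Y'$ from $Z'$ in the same way.

Let $\Psi^n_{s\to t}$ be the flow of the displayed equation. We apply (R2) and (R3) to the fields $g_i$ together with the constant coordinate fields. They show that $D\Psi^n_{s\to t}$ is bounded uniformly in $n,s,t$. Moreover
$$\frac d{ds}\Psi^n_{s\to t}(Y'^n(s))=D\Psi^n_{s\to t}(Y'^n(s))\,(\dot h'^n-\dot h^n)(s).$$
Integrating over $[t,t_*]$ and letting $n\to\infty$, we find $|Y(t)-Y'(t)|\le C\int_t^{t_*}|Y-Y'|\,ds$. Gronwall's lemma concludes the proof. $\square$

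### 2.2 The control problem

We assume:

- **(H$\varphi$)** $\varphi:\mathbb R^N\to\mathbb R$ is bounded and lsc.

In (2) the infimum is taken over all controls and all corresponding solutions. We denote by $\mathcal V(\cdot,\tau)$ the lsc envelope of $v(\cdot,\tau)$, and we set $\psi:=\varphi\circ\Phi_T$.

By Carathéodory's theorem and Filippov's lemma, the relaxed solutions of (5) are the solutions of $\dot Z\in F(t,Z):=\operatorname{co}f(t,Z,A)$. Let $\Gamma$ be either $F$ or $(t,z)\mapsto\{f(t,z,\alpha(t))\}$ for a relaxed control $\alpha$. An *$\varepsilon$-arc of $\Gamma$* is a $K$-Lipschitz curve $y$ on $[0,T]$ with $\operatorname{dist}(\dot y,\Gamma(t,y))\le\varepsilon$ a.e. Since $\Gamma$ has convex values, the theorems of Ascoli and Mazur give the usual compactness property:

- **(C)** Let $y_n$ be bounded $K$-Lipschitz curves with $\operatorname{dist}(\dot y_n,\Gamma(t,y_n))\le\varepsilon+e_n(t)$, where $\varepsilon\ge 0$ and $e_n\to0$ in $L^1$. Then a subsequence converges uniformly to an $\varepsilon$-arc.

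In particular the minimum in
$$V(z,\tau):=\min\{\psi(Z(T)):\ \dot Z\in F(t,Z),\ Z(\tau)=z\} \tag{9}$$
is attained, and $V$ is bounded and lsc on $\mathbb R^N\times[0,T]$.

**Theorem 2.4.** *Under (H$\varphi$) and the assumptions of Theorem 2.2, $\mathcal V(\Phi_\tau(z),\tau)=V(z,\tau)$ for all $(z,\tau)$.*

**Proof.** Put $\bar v(z,\tau):=v(\Phi_\tau(z),\tau)$. Then $V\le\bar v$, and $V$ is lsc. As $\Phi_\tau$ is a homeomorphism, it suffices to find $z_n\to z$ with $\bar v(z_n,\tau)\le V(z,\tau)$.

Let $Z$ be optimal in (9), with relaxed control $(\lambda_j,a_j)$. Choose measurable partitions $(\Omega^n_j)_j$ of $[0,T]$ such that $\mathbf 1_{\Omega_j^n}\to\lambda_j$ weakly-$*$, and put $\alpha_n:=a_j$ on $\Omega^n_j$. Let $Z_n$ solve (5) with control $\alpha_n$ and $Z_n(T)=Z(T)$.

By (Hf), every uniform cluster point of $(Z_n)$ solves (5) with the control $(\lambda_j,a_j)$. By (BU) it equals $Z$ on $[\tau,T]$. Thus $z_n:=Z_n(\tau)\to z$, and $\bar v(z_n,\tau)\le\psi(Z(T))$. $\square$

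**Remark 2.** Since $V$ is jointly lsc, it is also the lsc envelope of $\bar v$ in both variables. For $B=0$, therefore, $\mathcal V$ is the function considered in [7, Theorem 3.2].

## 3 Characterization of the value function

The change of variable $w(z,t)=u(\Phi_t(z),t)$ formally turns (3) into
$$-w_t+H(t,z,Dw)=0,\qquad w(\cdot,T)=\psi,\qquad H(t,z,P):=\max_{a\in A}\{-P\cdot f(t,z,a)\}. \tag{10}$$
As in [23, 8], we use it to give a meaning to (3).

**Definition 3.1.** A bounded lsc function $w$ on $\mathbb R^N\times(0,T)$ is an *$L^1$-bilateral viscosity solution* of (10) if the following two conditions hold.

1. Whenever $b\in L^1(0,T)$, $\phi\in C^1(\mathbb R^N)$ and $w(z,t)-\int_0^tb-\phi(z)$ has a local minimum at $(z_0,t_0)$, we have, with $P_0=D\phi(z_0)$,
$$\operatorname*{ess\,lim\,inf}_{t\to t_0}\big(H(t,z_0,P_0)-b(t)\big)\le0\le\operatorname*{ess\,lim\,sup}_{t\to t_0}\big(H(t,z_0,P_0)-b(t)\big). \tag{11}$$
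2. For every $z$, $\displaystyle\psi(z)=\liminf_{z'\to z,\ t\uparrow T}w(z',t)$.

A function $u$ is an $L^1$-bilateral viscosity solution of (3) if $(z,t)\mapsto u(\Phi_t(z),t)$ is one of (10).

For (10) this is [7, Definition 3.1]. The additional suprema and infima over nearby $(z,P)$ which appear there have no effect, because the functions $H(t,\cdot,\cdot)$ are equicontinuous on bounded sets.

**Theorem 3.2.** *Let $0<\theta<1$ and let $B:[0,T]\to\mathbb R^M$ be a bounded Borel function.*

*(a) If $B$ satisfies (HB$_\theta$), then for every $N$ and all data satisfying (HF), (Hg$_\theta$) and (H$\varphi$), the function $\mathcal V$ is the unique $L^1$-bilateral viscosity solution of (3).*

*(b) If $B$ does not satisfy (HB$_\theta$), there are data with $N=3$ satisfying (HF), (Hg$_\theta$) and (H$\varphi$) for which (3) has infinitely many $L^1$-bilateral viscosity solutions. One can take $\mathcal F$ depending only on $t$, and $\varphi$ equal to $0$ at one point and to $1$ elsewhere.*

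**Theorem 3.3.** *Assume (HF), (Hr) and (H$\varphi$). Then $\mathcal V$ is the unique $L^1$-bilateral viscosity solution of (3).*

**Proof of Theorems 3.2(a) and 3.3.** Property (BU) holds by Theorem 2.2. By Theorems 4.2 and 4.4 below, $V$ is the unique solution of (10). Theorem 2.4 identifies it with $\mathcal V(\Phi_t(z),t)$. $\square$

### 3.1 Necessity of (HB$_\theta$)

Non-uniqueness caused by oscillations at smaller and smaller scales occurs in the examples of Davie [11] and, for reflected equations, of Gassiat [20]. Here the driver is prescribed, and the coefficients must be adapted to it.

We use Whitney's extension theorem in the following form [25, Chapter VI, Theorem 4]. Let $\Sigma\subset\mathbb R^3$ be closed. Let $G:\Sigma\to\mathbb R$ and $G':\Sigma\to\mathbb R^3$ be bounded by $C$, and suppose that for $x,x'\in\Sigma$,
$$|G'(x')-G'(x)|\le C|x'-x|^\theta,\qquad |G(x')-G(x)-G'(x)\cdot(x'-x)|\le C|x'-x|^{1+\theta}. \tag{12}$$
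Then $G$ has an extension in $C_b^{1,\theta}(\mathbb R^3)$ whose gradient on $\Sigma$ is $G'$, and whose norm is bounded in terms of $C$ and $\theta$ only.

**Proof of Theorem 3.2(b).** Put $r_k=2^{-k}$. There are $c>0$ and $t_k\uparrow t_*\le T$ such that the intervals $I_k=[t_k,t_{k+1}]$ satisfy $S_{r_k}(I_k)\ge c$ for $k\ge k_0$. We increase $k_0$ when necessary. All constants below are independent of $k$.

*Step 1. Functions resonating with $B$.* Let $\mathcal D'_k$ consist of the intervals of $\mathcal D_{r_k}(I_k)$ which contain no endpoint of $I_k$. They lie at distance at least $r_k$ from these endpoints. At most two intervals per generation are discarded, and together they contribute at most $C|I_k|^\theta\to0$ to $S_{r_k}(I_k)$. Hence there is a component $B^{i_k}$ such that
$$s_k:=\sum_{J\in\mathcal D_k'}|J|^{\theta-1}\int_J|B^{i_k}-B^{i_k}_J|\,dt\ge\frac c{2M}.$$

For $J\in\mathcal D_k'$, let $e_J:=\operatorname{sgn}(B^{i_k}-B^{i_k}_J)$, and let $\bar e_J$ be its mean over $J$. Let $h_J$ be the Lipschitz function which vanishes outside $J$ and satisfies $\dot h_J=|J|^{\theta-1}(e_J-\bar e_J)$ on $J$. Then
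$$|h_J|\le2|J|^\theta,\qquad|\dot h_J|\le2|J|^{\theta-1},\qquad\int\dot h_JB^{i_k}\,dt=|J|^{\theta-1}\int_J|B^{i_k}-B_J^{i_k}|\,dt .$$
Set
$$h_k:=\frac{\log2}{s_k}\sum_{J\in\mathcal D'_k}h_J,\qquad\Lambda_k(t):=\int_{t_k}^t\dot h_kB^{i_k}\,ds .$$
The generation of length $\ell$ contributes at most $C\min(\ell^\theta,\ell^{\theta-1}|t-t'|)$ to $|h_k(t)-h_k(t')|$. Summing over $r_k\le\ell\le|I_k|$ gives
$$|h_k|\le C|I_k|^\theta,\qquad[h_k]_\theta\le C,\qquad|\dot h_k|\le Cr_k^{\theta-1}. \tag{13}$$

Intervals $J$ lying to the left of $t$ contribute nonnegative terms to $\Lambda_k(t)$. At most one interval per generation has $t$ in its interior, and it contributes at least $-C|J|^\theta$. Thus
$$\Lambda_k\ge-C|I_k|^\theta\ \text{ on }I_k,\qquad\Lambda_k(t_{k+1})=\log2. \tag{14}$$

*Step 2. The vector fields.* Put $\eta:=\sum_{k\ge k_0}r_k^{1-\theta}h_k$. This function is Lipschitz by (13). Fix $k$ and drop it from the notation. Let
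$$\chi(t):=\min\{1,\operatorname{dist}(t,\mathbb R\setminus I)/r\},$$
so that $\chi=1$ wherever $h\ne0$. Let $\Sigma=\Sigma_0\cup\Sigma_1$, where
$$\Sigma_0:=\{x:\ x_1\notin\operatorname{int}I\},\qquad\Sigma_1:=\{(t,\eta(t),y):\ t\in I,\ |y|\le r\}.$$
Put $G=0$ and $G'=0$ on $\Sigma_0$. On $\Sigma_1$ put
$$G=h(t)\,y,\qquad G'=\big(0,\ \chi(t)r^{\theta-1}y,\ h(t)\big).$$
The two definitions agree on $\Sigma_0\cap\Sigma_1$, and $G,G'$ are uniformly bounded. We check (12), writing $d=|x'-x|$.

Let $x=(t,\eta(t),y)$ and $x'=(t',\eta(t'),y')$ lie in $\Sigma_1$. Then
$$|G'(x')-G'(x)|\le r^{\theta-1}\min(d,2r)+r^\theta\min(1,d/r)+Cd^\theta\le Cd^\theta.$$
Since $r^{\theta-1}\eta=h$ on $I$, we also have
$$G(x')-G(x)-G'(x)\cdot(x'-x)=\big(h(t')-h(t)\big)\big(y'-\chi(t)y\big).$$
This vanishes unless $\chi(t)=1$ or $\chi(t')=1$. In that case $1-\chi(t)\le d/r$, so the second factor is at most $2d$ in absolute value, and the product is at most $Cd^{1+\theta}$.

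Now let $x\in\Sigma_1$ and $x'\in\Sigma_0$, and put $e:=\operatorname{dist}(t,\partial I)\le d$. We have $|h(t)|\le Ce^\theta$, and $h(t)=0$ if $e<r$. Also $\chi(t)r^\theta\le e^\theta$. Hence $|G(x)|\le Cd^{1+\theta}$ and $|G'(x)|\le Cd^\theta$. This gives (12) for both orders of the two points.

Let $G_k$ be the Whitney extension. It vanishes, with its gradient, outside the slab $\operatorname{int}I_k\times\mathbb R^2$, so $\|G_k\|_{C^1}\le C|I_k|^\theta$. Define
$$g_i:=\Big(0,\,0,\sum_{k\ge k_0,\ i_k=i}G_k\Big),\qquad\mathcal F(t):=(1,\dot\eta(t),0).$$
The slabs are disjoint. Consequently the series converge in $C^1$, and their partial sums are bounded in $C_b^{1,\theta}$. At each point at most one of the pairs $(g_i,Dg_i)$ is nonzero, so the fields commute. Thus (Hg$_\theta$) and (HF) hold.

*Step 3. Merging trajectories.* Define $\zeta:=\frac12r_ke^{-\Lambda_k}$ on $I_k$, $\zeta:=\frac12r_{k_0}$ on $[0,t_{k_0}]$, and $\zeta:=0$ on $[t_*,T]$. By (13) and (14), $\zeta$ is Lipschitz. For $k_0$ large we also have $\zeta e^{R|h_k|}\le r_k$ on $I_k$. For $\nu\in[0,1]$ put
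$$Z^\nu(t):=(t,\eta(t),\nu\zeta(t)).$$
We have $G_k(t,\eta(t),y)=h_k(t)y$ for $|y|\le r_k$. Hence, for $t\in I_k$ and $|\beta|\le R$,
$$E_\beta(Z^\nu(t))=\big(t,\ \eta(t),\ \nu\zeta(t)e^{\beta_{i_k}h_k(t)}\big).$$
We differentiate in $t$ with $\beta$ fixed. Outside a null set independent of $\beta$,
$$DE_\beta(Z^\nu)\dot Z^\nu=\Big(1,\ \dot\eta,\ \nu\zeta e^{\beta_{i_k}h_k}\,\dot h_k\,\big(\beta_{i_k}-B^{i_k}(t)\big)\Big).$$
The choice $\beta=B(t)$ gives $D\Phi_t(Z^\nu)\dot Z^\nu=\mathcal F(t)$. For $t\notin[t_{k_0},t_*]$ the same identity holds, because $\Phi_t$ is the identity near $Z^\nu(t)$. So the $Z^\nu$ are distinct solutions of (5), and they all end at the same point $z_*$.

*Step 4. Solutions of the HJB equation.* Let $\varphi=0$ at $\Phi_T(z_*)$ and $\varphi=1$ elsewhere. Define $w^\nu(z,t):=0$ if $z=Z^\nu(t)$, and $w^\nu(z,t):=1$ otherwise. This function is lsc and satisfies the final condition.

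It also satisfies the hypotheses of Lemma 4.1 below. At a point of the graph of $Z^\nu$ one uses the trajectory $Z^\nu$, and at any other point one may use any trajectory. Thus every $w^\nu$ solves (10). $\square$

**Remark 3.** The standing hypotheses of [1] ask only for $C^1$ fields. The example shows that this regularity does not by itself make the transformed equation (5) well posed.

### 3.2 Examples of drivers

**Corollary 3.4.** *Let $0<\theta<1$.*

*(a) A bounded Borel driver satisfies (HB$_\theta$) if, as $h\downarrow0$,*
$$\|B(\cdot+h)-B\|_{L^1(0,T-h)}=o(h^{1-\theta}),\quad\text{or}\quad\|B(\cdot+h)-B\|_{L^q(0,T-h)}=O(h^{1-\theta})\ \text{ for some }q>1 .$$
*This includes all drivers of finite $p$-variation with $p=1/(1-\theta)$.*

*(b) There is a scalar driver which violates (HB$_\theta$), is Hölder continuous of every order less than $1-\theta$, and satisfies $\|B(\cdot+h)-B\|_{L^1(0,T-h)}=O(h^{1-\theta})$.*

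*(c) Let $B$ be a scalar fractional Brownian motion of index $\kappa\in(0,1)$, or a scalar symmetric $1/\kappa$-stable Lévy process with $\kappa\in(1/2,1)$. Then (HB$_\theta$) holds almost surely if $\theta\ge1-\kappa$, and fails almost surely if $\theta<1-\kappa$.*

**Proof.** (a) Put
$$\omega_j(t):=2^j\int_{[0,T]\cap[t-2^{-j},\,t+2^{-j}]}|B(t')-B(t)|\,dt',\qquad N_q(n):=\frac1n\sum_{j=1}^n2^{j(1-\theta)}\|\omega_j\|_{L^q(0,T)} .$$
If $2^{-j-1}<|J|\le2^{-j}$, then $|J|^\theta\operatorname{osc}(J)\le4\cdot2^{j(1-\theta)}\int_J\omega_j$. Hence, for $|I|\le1/2$,
$$S_{2^{-k}}(I)\le4\sum_{j=1}^k2^{j(1-\theta)}\int_I\omega_j\,dt .$$
Suppose that $t_k\uparrow t_*$ and $S_{2^{-k}}([t_k,t_{k+1}])\ge c>0$ for large $k$. We sum over $\lceil n/2\rceil\le k\le n$ and apply Hölder's inequality. For large $n$ this gives
$$c/2\le4N_q(n)\,\big(t_*-t_{\lceil n/2\rceil}\big)^{1-1/q}.$$
Thus (HB$_\theta$) holds whenever
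$$\liminf_nN_1(n)=0,\qquad\text{or}\qquad\liminf_nN_q(n)<\infty\ \text{ for some }q>1. \tag{15}$$
Since $\|\omega_j\|_{L^q}\le2\sup_{h\le2^{-j}}\|B(\cdot+h)-B\|_{L^q}$, the first assertion follows. If $B$ has finite $p$-variation, then $\|B(\cdot+h)-B\|^p_{L^p}\le Ch$, which gives the second.

(b) For large $k$, choose consecutive intervals $I_k=[t_k,t_{k+1}]\subset[0,T]$ whose lengths are powers of $2$ in $[k^{-2},2k^{-2})$. Put
$$B(t)=k^22^{-k(1-\theta)}\sin\big(2\pi2^k(t-t_k)\big)\quad\text{on }I_k,$$
and $B=0$ elsewhere. The intervals of length $2^{-k}$ alone give $S_{2^{-k}}(I_k)\ge2/\pi$.

The pieces have disjoint supports, up to endpoints, and uniformly bounded Hölder norms of each order less than $1-\theta$. So $B$ has the stated Hölder regularity. Estimating each piece by its $L^1$ norm or by its variation, we get
$$\|B(\cdot+h)-B\|_{L^1}\le C\sum_k2^{-k(1-\theta)}\min(1,2^kh)\le Ch^{1-\theta}.$$

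(c) Both processes have bounded paths on $[0,T]$ and stationary increments, are $\kappa$-self-similar, and have a finite moment of some order $q>1$. Hence $\mathbb E\|\omega_j\|_{L^q}\le C2^{-j\kappa}$. If $\theta\ge1-\kappa$, then $\mathbb EN_q(n)\le C$, and Fatou's lemma gives (15) almost surely.

Now let $\theta<1-\kappa$, and take the intervals $I_k$ of (b). Each contains $n_k\ge2^kk^{-2}$ dyadic intervals $J$ of length $2^{-k}$. For these, $2^{k\kappa}\operatorname{osc}(J)$ has the law of $\operatorname{osc}([0,1])$, and
$$\operatorname{osc}([0,1])\ge\Big|\int_0^{1/2}B\,dt-\int_{1/2}^1B\,dt\Big|.$$
The variable inside the absolute value is nondegenerate Gaussian or stable, so it has a bounded density. Therefore
$$\mathbb P\big(\operatorname{osc}(J)\le2^{k\theta+1}/n_k\big)\le Ck^22^{-k(1-\theta-\kappa)} .$$
If $S_{2^{-k}}(I_k)<1$, this event occurs for at least half of the $n_k$ intervals. Markov's inequality gives $\mathbb P(S_{2^{-k}}(I_k)<1)\le2Ck^22^{-k(1-\theta-\kappa)}$. By the Borel-Cantelli lemma, (HB$_\theta$) fails almost surely. $\square$

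## 4 Properties of the $L^1$-bilateral viscosity solutions

In Subsections 4.1 and 4.3, $f$ is any function satisfying (Hf), $\psi$ is bounded and lsc, and $V$ is given by (9). The word "solution" refers to Definition 3.1 for equation (10).

### 4.1 Existence

**Lemma 4.1.** *Let $w$ be bounded and lsc on $\mathbb R^N\times(0,T)$. Suppose that for every $(z_0,t_0)$:*

*(i) some relaxed trajectory $Z$ with $Z(t_0)=z_0$ satisfies $w(Z(t),t)\le w(z_0,t_0)$ for $t_0<t<T$;*

*(ii) for every control, some corresponding trajectory with $Z(t_0)=z_0$ satisfies the same inequality for $0<t<t_0$.*

*Then $w$ satisfies condition 1 of Definition 3.1.*

**Proof.** Let $b,\phi,z_0,t_0,P_0$ be as in that condition. Along the trajectory in (i), as $t\downarrow t_0$,
$$0\ge\int_{t_0}^t\big(b+D\phi(Z)\cdot\dot Z\big)\,ds\ge\int_{t_0}^t\big(b-H(s,z_0,P_0)\big)\,ds+o(t-t_0).$$
This gives the right inequality in (11).

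Next choose a measurable $\alpha$ with $-P_0\cdot f(s,z_0,\alpha(s))=H(s,z_0,P_0)$. Along the trajectory in (ii), as $t\uparrow t_0$,
$$0\ge-\int_t^{t_0}\big(b+D\phi(Z)\cdot\dot Z\big)\,ds=\int_t^{t_0}\big(H(s,z_0,P_0)-b\big)\,ds+o(t_0-t).$$
This gives the left inequality. $\square$

**Theorem 4.2.** *Under (Hf), $V$ is a solution of (10).*

**Proof.** An optimal relaxed trajectory gives (i), and concatenation of trajectories gives (ii). The function $V$ is lsc up to $t=T$, with $V(\cdot,T)=\psi$. Moreover $V\le\psi(z)$ along any trajectory ending at $z$. The final condition follows. $\square$

### 4.2 Stability

The solution in Theorem 3.2(a) is the limit of the solutions with regular drivers.

**Theorem 4.3.** *Assume the hypotheses of Theorem 3.2(a) and fix $\tau\in[0,T)$. Let $B^n$ be uniformly bounded Lipschitz drivers which converge to $B$ in $L^1$ and at the times $\tau$ and $T$. Let $\mathcal V^n$ be the corresponding envelopes of the value functions. Then for every $X$,*
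$$\liminf_n\mathcal V^n(X_n,\tau)\ge\mathcal V(X,\tau)\quad\text{whenever }X_n\to X,$$
*and $\mathcal V^n(X_n,\tau)\to\mathcal V(X,\tau)$ for some sequence $X_n\to X$.*

**Proof.** Theorem 2.4 applies to $B$ and, by Corollary 3.4(a), to each $B^n$. By (4) and (HF), the transformed dynamics $f^n$ are uniformly bounded and satisfy $|f^n-f|\le C|B^n(t)-B(t)|$. The inequality follows by applying (C) to optimal relaxed trajectories and using the lower semicontinuity of $\varphi$.

For the second assertion, let $Z$ be optimal for $V(\Phi_\tau^{-1}(X),\tau)$. Let $Z^n$ be a trajectory of $f^n$ with the same relaxed control and with $E_{B^n(T)}(Z^n(T))=\Phi_T(Z(T))$. By (C) and (BU), $Z^n\to Z$ on $[\tau,T]$. The points $X_n:=E_{B^n(\tau)}(Z^n(\tau))$ therefore tend to $X$, and they satisfy $\mathcal V^n(X_n,\tau)\le\mathcal V(X,\tau)$. $\square$

### 4.3 Uniqueness

**Theorem 4.4.** *Assume (Hf) and (BU). Then every solution of (10) equals $V$ on $\mathbb R^N\times(0,T)$.*

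The comparison argument of [7] uses the Lipschitz continuity of $H$ in $z$, which is not available here. We follow instead the forward and backward invariance strategy of [16, 17], and construct trajectories by aiming with a quadratic inf-convolution, as in [9]. The idea of replacing a Lipschitz condition by uniqueness of relaxed motions goes back to work on differential games [22].

In the next three lemmas, $w$ is a solution of (10).

**Lemma 4.5.** *Let $\phi\in C^1(\mathbb R^N)$ tend to $-\infty$ at infinity, and put $m(t):=\min_z\{w(z,t)-\phi(z)\}$. Then $m$ is Lipschitz on $(0,T)$. For almost every $t$, and every minimizer $z$ at time $t$, we have $\dot m(t)=H(t,z,D\phi(z))$.*

**Proof.** All minimizers lie in a fixed compact set. So $m$ is bounded and lsc, and $|H(t,z,D\phi(z))|\le L$ on that set for some $L$. If $m-\int_0^\cdot b$ has a local minimum at $t_0$ and $z_0$ is a minimizer at time $t_0$, then (11) applies. In particular $|b(t_0)|\le L$ if $b$ is continuous at $t_0$.

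Fix $s,s'\in(0,T)$. Let $\varrho\ge0$ be a convex $C^1$ function on $(0,T)$ which vanishes between $s$ and $s'$ and tends to $+\infty$ at both ends. The function $m(t)+(L+1)|t-s|+\varrho(t)$ attains its minimum. Away from $s$, the derivative of the added terms has modulus at least $L+1$, so the minimum is attained at $s$. Thus $m(s)\le m(s')+(L+1)|s-s'|$.

By equicontinuity, almost every $t_0$ is a Lebesgue point of $H(\cdot,z,P)$ for all $(z,P)$ at once, and is also a point of differentiability of $m$. Take such a $t_0$, a minimizer $z_0$, $P_0=D\phi(z_0)$ and $\varepsilon>0$. Put
$$b(t):=\dot m(t_0)+H(t,z_0,P_0)-H(t_0,z_0,P_0)-\varepsilon\operatorname{sgn}(t-t_0).$$
Then $m(t)-m(t_0)-\int_{t_0}^tb=\varepsilon|t-t_0|+o(|t-t_0|)$, so $t_0$ is a local minimum point. Now (11) gives $|H(t_0,z_0,P_0)-\dot m(t_0)|\le\varepsilon$. $\square$

For $\lambda>0$ define the lsc function
$$U(y,t):=\min_z\Big\{w(z,t)+\frac\lambda2|z-y|^2\Big\}.$$

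**Lemma 4.6.** *Let $s\in(0,T)$, let $x$ be a minimizer for $U(y,s)$, and put $P=\lambda(y-x)$. As $t\to s$, uniformly for $|\xi|\le K|t-s|$,*
$$U(y+\xi,t)\le U(y,s)+\int_s^tH(\sigma,x,P)\,d\sigma+P\cdot\xi+o(|t-s|). \tag{16}$$

**Proof.** Apply Lemma 4.5 with $\phi(z)=-\frac\lambda2|z-y|^2-|z-x|^2$. Then $m(s)=U(y,s)$, $D\phi(x)=P$, and $x$ is the only minimizer at time $s$. Since $m$ is continuous and $w$ is lsc, any choice of minimizers $z_t$ tends to $x$ as $t\to s$. Hence
$$m(t)=U(y,s)+\int_s^tH(\sigma,x,P)\,d\sigma+o(|t-s|).$$
Using $z_t$ as a competitor in the definition of $U$, we get
$$U(y+\xi,t)\le m(t)+\lambda(y-z_t)\cdot\xi+\frac\lambda2|\xi|^2 .$$
The two relations give (16). $\square$

**Lemma 4.7.** *Let $0<\tau<\tau'<T$, $z\in\mathbb R^N$ and $\varepsilon>0$.*

*(a) There are an $\varepsilon$-arc $y$ of $F$ with $y(\tau)=z$ and a point $z'$ such that $|z'-y(\tau')|\le\varepsilon$ and $w(z',\tau')\le w(z,\tau)+\varepsilon$.*

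*(b) For every relaxed control $\alpha$, there are an $\varepsilon$-arc $y$ of $\{f(\cdot,\cdot,\alpha)\}$ with $y(\tau')=z$ and a point $z'$ such that $|z'-y(\tau)|\le\varepsilon$ and $w(z',\tau)\le w(z,\tau')+\varepsilon$.*

**Proof.** Minimizers for $U(y,t)$ lie within distance $d:=2\sqrt{(1+\|w\|_\infty)/\lambda}$ of $y$. Choose $\lambda$ so large that $d\le\min(\varepsilon,1)$ and that $|f(t,x,a)-f(t,x',a)|\le\varepsilon$ whenever $|x-x'|\le2d$ and $x,x'$ lie within $KT+1$ of $z$.

(a) Consider the times $s\in[\tau,\tau']$ for which some $\varepsilon$-arc with $y(\tau)=z$ satisfies
$$U(y(s),s)\le w(z,\tau)+\varepsilon(s-\tau)/T .$$
This set contains $\tau$, and it is closed by (C). Let $s$ be its maximum and $y$ a corresponding arc.

Suppose $s<\tau'$. Take $x$ and $P$ as in Lemma 4.6 at $(y(s),s)$, and a control $a(\cdot)$ with $-P\cdot f(\sigma,x,a(\sigma))=H(\sigma,x,P)$. On a short interval to the right of $s$, of length at most $d/K$, redefine
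$$y(t):=y(s)+\int_s^tf(\sigma,x,a(\sigma))\,d\sigma,$$
and continue afterwards along an exact trajectory. On the short interval $|y(t)-x|\le2d$, so the new curve is an $\varepsilon$-arc. By (16), $U(y(t),t)\le U(y(s),s)+o(t-s)$. This contradicts the maximality of $s$.

So $s=\tau'$, and we take for $z'$ a minimizer for $U(y(\tau'),\tau')$.

(b) Take the least $s\in[\tau,\tau']$ for which some $\varepsilon$-arc with $y(\tau')=z$ satisfies
$$U(y(s),s)\le w(z,\tau')+\varepsilon(\tau'-s)/T .$$
If $s>\tau$, choose $x$ and $P$ as before. Redefine $y$ just to the left of $s$ with velocity $f(\sigma,x,\alpha(\sigma))$, and before that along an exact trajectory. We have $H(\sigma,x,P)+P\cdot f(\sigma,x,\alpha(\sigma))\ge0$, so its integral from $s$ to $t<s$ is nonpositive. Thus (16) gives $U(y(t),t)\le U(y(s),s)+o(s-t)$, a contradiction.

So $s=\tau$, and we take for $z'$ a minimizer for $U(y(\tau),\tau)$. $\square$

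**Proof of Theorem 4.4.** Let $w$ be a solution and fix $(z,\tau)\in\mathbb R^N\times(0,T)$.

Apply Lemma 4.7(a) with $\varepsilon_n\to0$ and $\tau'_n\uparrow T$. By (C), along a subsequence the arcs converge to a relaxed trajectory $Z$ with $Z(\tau)=z$, and the points $z_n'$ converge to $Z(T)$. The final condition gives
$$V(z,\tau)\le\psi(Z(T))\le\liminf_nw(z'_n,\tau'_n)\le w(z,\tau).$$

Conversely, let $Z$ be optimal for $V(z,\tau)$, with relaxed control $\alpha$. By the final condition there are $z_n\to Z(T)$ and $\tau'_n\uparrow T$ with $w(z_n,\tau_n')\to\psi(Z(T))$. Apply Lemma 4.7(b) from $(z_n,\tau'_n)$, with $\varepsilon_n\to0$.

By (C), along a subsequence the arcs converge to a solution of (5) with control $\alpha$ which ends at $Z(T)$. By (BU) this solution coincides with $Z$ on $[\tau,T]$. Hence the points $z'_n$ converge to $z$, and lower semicontinuity gives
$$w(z,\tau)\le\liminf_nw(z_n',\tau)\le\psi(Z(T))=V(z,\tau).\qquad\square$$
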